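# The Sample Cost of Basis Adaptive Polynomial Chaos

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial chaos expansion in a prescribed basis of $n$ functions can be fitted to near-best accuracy from $O(n\log n)$ model evaluations. We ask how many evaluations are needed to match the *best* anisotropic total order basis of size $n$ when its orders are unknown. Suppose that the inputs form $g$ groups, and that the orders are only known to be non-increasing along each group. For $g\le\log n$ we show that $n\exp(O(\sqrt{g\log n}))$ evaluations suffice, in every dimension, for arbitrary independent inputs, and for every square-integrable quantity of interest. The method runs in polynomial time. It rests on a new estimate for the number of integer partitions having at most $n$ subpartitions. For Gaussian inputs we prove a matching lower bound, valid for all adaptive and nonlinear algorithms, and we also determine the cost for $g>\log n$. In particular, with $n$ unranked Gaussian inputs the cost is $n^{\Theta(\log n/\log\log n)}$, while a single ranking reduces it to $n^{1+o(1)}$.

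*Keywords:* Polynomial Chaos, Basis Adaptation, Unknown Anisotropy, Sample Complexity, Importance Sampling, Integer Partitions

## 1. Introduction

In uncertainty quantification, a quantity of interest (QoI) $u(\boldsymbol\Xi)$ is often available only through an expensive simulation, and a surrogate must be built from few evaluations. We assume that the inputs $\Xi_1,\dots,\Xi_d$ are independent, each with finite moments and infinite support. We denote their joint law by $\rho$ and the norm of $L^2(\rho)$ by $\|\cdot\|$. A polynomial chaos (PC) surrogate is a combination of the tensorized orthonormal polynomials $\psi_\nu$, $\nu\in\mathbb N_0^d$. We identify a basis with its index set $\mathcal B$, and write $P_{\mathcal B}$ for the orthogonal projection onto its span.

For a given basis, coherence-optimal sampling approximates $P_{\mathcal B}u$ from $O(|\mathcal B|\log|\mathcal B|)$ evaluations [2, 3]. The difficulty lies in choosing the basis. The BASE-PC method of Hampton and Doostan [1] searches among the anisotropic total order bases

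$$
\mathcal B_{\boldsymbol p}=\Big\{\nu:\ \sum_{j=1}^d \nu_j/p_j\le 1\Big\},\qquad \boldsymbol p\in(0,\infty)^d .
$$

Its dimension independent guarantee [1, Corollary 4] assumes that the search has found a good basis and that the samples can be coupled to independent ones. This leaves open whether any method can find a near-best basis at roughly the cost of fitting a known one.

The answer depends on what is known about the order of importance of the inputs. A *ranking* is a division of the inputs into $g$ groups, each linearly ordered. We write $i\prec j$ when $i$ precedes $j$ in the same group. A model driven by $g$ random fields, each in Karhunen–Loève form, has a natural ranking. The smoothness class of [1, Lemma 4] has $g=1$, and $g=d$ means that nothing is known.

Call $\mathcal B_{\boldsymbol p}$ *admissible* if $|\mathcal B_{\boldsymbol p}|\le n$ and $p_i\ge p_j$ whenever $i\prec j$. Our benchmark is

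$$
\sigma_n(u):=\min_{\mathcal B\text{ admissible}}\|u-P_{\mathcal B}u\| .
$$

Let $N_K(n)$ be the least $N$ for which some randomized algorithm, using at most $N$ adaptively chosen evaluations, returns $\hat u$ with

$$
\mathbb P\big(\|u-\hat u\|\le K\sigma_n(u)\big)\ge 2/3\quad\text{for every square-integrable }u. \tag{1}
$$

Throughout, $L:=\log n$, and $C,c>0$ denote absolute constants that may change from line to line.

### 1.1. Contributions of This Work

For Gaussian inputs we determine the overhead of basis adaptation, up to constants in the exponent. Under mild size conditions and for fixed $K\ge10$, Theorem 3 gives

$$
\log\frac{N_K(n)}{n}\asymp\Phi,\qquad
\Phi:=\begin{cases}\sqrt{gL}, & g\le L,\\[4pt] L\,\dfrac{\log(16g/L)}{\log\log(16g/L)}, & g>L.\end{cases} \tag{2}
$$

Thus the cost is $n^{1+o(1)}$ exactly when $g=o(\log n)$, and polynomial exactly when $g=O(\log n)$. No algorithm attains (1) with $n\,\mathrm{polylog}(n)$ evaluations in all dimensions, even for $g=1$.

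For $g\le L$ the upper bound holds for every input distribution and every $K>1$, and a near-best admissible basis can be identified from the same samples (Corollary 1). The reason is combinatorial: the union of *all* admissible bases has at most $n\exp(C\sqrt{gL})$ elements, whatever the dimension (Theorem 2). For fixed $g$, an $n^{1+o(1)}$ bound also holds for the union of all downward closed sets of size $n$ that respect the ranking.

Basis adaptive schemes are widely used [1, 5, 6], but adaptive least squares has lacked guarantees, as noted in [9, §1.3]. The bounds of [7, 8] for unknown downward closed sets of size $n$ require polynomially more than $n$ samples. Up to logarithms, those of [8] require $n^2$ for Legendre and $n^{\log 3/\log 2}$ for Chebyshev polynomials, with the tail measured in a norm stronger than $L^2$. Near-optimal rates are known for holomorphic classes in these two bases [9], using a search space of size $n^{O(\log n)}$. In infinite dimensions such rates need some ordering assumption [10].

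For unranked periodic Sobolev classes, Adcock and Gupta [11], building on work of Temlyakov, show that linear methods lose a factor $(\log n)^{d-1}$ which nonlinear methods avoid. We find that a ranking removes the dimension from this loss, and that for Gaussian inputs nonlinear methods cannot avoid what remains. To our knowledge, no dimension independent guarantee of the form (1) with $n^{1+o(1)}$ samples was previously available for Legendre or Hermite expansions.

Several tools are borrowed. The sampling scheme is that of Migliorati [4]. Convex envelopes were used to count subpartitions by Corwin and Parekh [12], and our rounding of slopes resembles the universal coding of monotone sources [13]. We also use the cycle lemma [14], median-of-means selection [15], and Bakhvalov's method of disjoint bumps [16].

Section 2 describes the method, Section 3 gives examples, and Section 4 contains the theorems and their proofs.

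## 2. Implementation Details

### 2.1. Basis Construction

Consider three moves on multi-indices, each allowed when the result is non-negative.

- A *lowering* replaces $\nu$ by $\nu-e_j$.
- A *transfer* replaces $\nu$ by $\nu-e_j+e_i$, where $i\prec j$.
- An *exchange* swaps $\nu_i$ and $\nu_j$, where $i\prec j$ and $\nu_i<\nu_j$.

Let $\langle\nu\rangle$ be the set of indices reachable from $\nu$ by lowerings and transfers. Let $\langle\nu\rangle^\circ$ be the set reachable by lowerings and exchanges. Both include $\nu$. Define

$$
\mathcal U_n:=\{\nu:|\langle\nu\rangle|\le n\},\qquad \mathcal V_n:=\{\nu:|\langle\nu\rangle^\circ|\le n\}.
$$

An admissible basis is closed under lowerings and transfers, so it lies in $\mathcal U_n$. We say that a set *respects the ranking* if it is closed under lowerings and exchanges. Every such set of size at most $n$ lies in $\mathcal V_n$. Lowerings alone show that

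$$
\prod_j(\nu_j+1)\le n\qquad\text{for }\nu\in\mathcal U_n\cup\mathcal V_n. \tag{3}
$$

Membership in either set is decided by generating reachable indices until there are no more or $n+1$ have been found. Both sets are downward closed, so they can be grown from $0$ in time polynomial in $n$, $d$ and their size.

### 2.2. Sample Generation

Given a basis $\mathcal B\ni0$ and $\epsilon,\delta\in(0,1)$, set

$$
\tau=\left\lceil\max\{8\log(2|\mathcal B|/\delta),\ 8/(\epsilon^2\delta)\}\right\rceil. \tag{4}
$$

For each $\nu\in\mathcal B$, draw $\tau$ independent points from the product distribution $\psi_\nu^2\,d\rho$. This gives $N=\tau|\mathcal B|$ points $\boldsymbol\xi^{(i)}$.

### 2.3. Coefficient and Basis Identification

With $\boldsymbol\psi=(\psi_\nu)_{\nu\in\mathcal B}$, the surrogate is

$$
\hat u\in\operatorname*{argmin}_{v\in\operatorname{span}\mathcal B}\ \sum_{i=1}^N\frac{|u(\boldsymbol\xi^{(i)})-v(\boldsymbol\xi^{(i)})|^2}{\tau\|\boldsymbol\psi(\boldsymbol\xi^{(i)})\|_2^2}. \tag{5}
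$$

It may then be contracted to a basis $\hat{\mathcal B}$ of size at most $n$ in either of two ways. The first keeps the $n$ largest coefficients. The second selects the admissible basis minimizing $\|\hat u-P_{\hat{\mathcal B}}\hat u\|$. The latter is a finite search that needs no further evaluations, and we make no claim about its running time.

### 2.4. Main Iteration

> **Algorithm 1.** For increasing values of $n$:
> 1. Construct $\mathcal B=\mathcal U_n$.
> 2. Add samples until each $\nu\in\mathcal B$ has the number prescribed by (4).
> 3. Solve (5), and contract the result if desired.

Since the sets $\mathcal U_n$ are nested, every evaluation is reused, as in the correction sampling of [1]. Since they do not depend on the data, no coupling hypothesis is needed.

## 3. Examples

The following are consequences of Corollary 1 for fixed $g$.

### 3.1. Case I: Unknown decay weights

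Let $u=\sum c_\nu\psi_\nu$ with $|c_\nu|\le Be^{-\boldsymbol a\cdot\nu}$, where the weights $a_j>0$ are unknown but non-decreasing along each group. For $0<r<2$ put $Z_r=\prod_j(1-e^{-ra_j})^{-1}$. The basis $\{\nu:e^{-\boldsymbol a\cdot\nu}\ge\eta\}$ has at most $Z_r\eta^{-r}$ elements and squared error at most $B^2Z_r\eta^{2-r}$. Hence, for $n>Z_r$,

$$
\sigma_n(u)\le BZ_r^{1/r}n^{1/2-1/r}. \tag{6}
$$

Algorithm 1 attains this bound up to a factor $1+\epsilon$, for the best $\boldsymbol a$ and $r$, with $n^{1+o(1)}$ evaluations.

The class in [1, Lemma 4] has $a_j=\alpha j^2$, so that $\log Z_r\le C(r\alpha)^{-1/2}$. Taking $r$ of order $1/(\alpha L^2)$ gives $\sigma_n(u)\le B\exp(-c\alpha L^3)$ for large $n$. Accuracy $\eta$ therefore costs $\exp(O(\log^{1/3}(1/\eta)))$ evaluations in every dimension, without either assumption of [1, Corollary 4].

### 3.2. Case II: An inexact ranking

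The ranking restricts the benchmark and places no condition on $u$. The 1000-dimensional example of [1] is $u=\exp(2-\sum_j\Xi_j\sin(j)/j)$, with inputs uniform on $[0,1]$. Its inputs are not in order of importance. Nevertheless, Rodrigues' formula gives $|c_\nu|\le|c_0|\prod_j(2j)^{-\nu_j}$, so (6) yields a relative error $N^{-1/2+o(1)}$, uniformly in $d$.

Errors in a ranking can also be absorbed into $g$. If every input is misplaced by at most $m$ positions, then the residue classes modulo $2m+1$ are correctly ordered groups.

### 3.3. Case III: Other truncation schemes

Let $\varphi$ be increasing with $\varphi(0)=0$, and let $\boldsymbol p$ be non-increasing along each group. Then $\{\nu:\sum_j\varphi(\nu_j)/p_j\le1\}$ respects the ranking. This covers weighted hyperbolic crosses and the hyperbolic truncations of [5]. The tensor product sets $\{\nu:\nu\le\boldsymbol p\}$ and all permutation invariant downward closed sets respect it as well. One solve on $\mathcal V_n$, with $n^{1+o(1)}$ evaluations, competes with every such set of size at most $n$.

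## 4. Theoretical Exposition

Section 4.1 collects two standard estimates. Section 4.2 proves the counting result, which Section 4.3 turns into recovery guarantees. Section 4.4 proves (2).

### 4.1. Preliminaries

**Lemma 1** (cf. [3, 4]). *With probability at least $1-\delta$, the solution of (5) satisfies $\|\hat u-P_{\mathcal B}u\|\le\epsilon\|u-P_{\mathcal B}u\|$.*

*Proof.* The sampling densities add up to $\tau\|\boldsymbol\psi\|_2^2$. Hence the Gram matrix of (5) has mean $\boldsymbol I$. It is a sum of independent positive semidefinite matrices of norm $1/\tau$. By the matrix Chernoff bound [17], its least eigenvalue is at least $1/2$, except with probability $|\mathcal B|e^{-\tau/8}\le\delta/2$.

Put $e=u-P_{\mathcal B}u$. The coefficients of $\hat u-P_{\mathcal B}u$ solve the normal equations with right-hand side

$$
\boldsymbol z=\sum_i \frac{e(\boldsymbol\xi^{(i)})\boldsymbol\psi(\boldsymbol\xi^{(i)})}{\tau\|\boldsymbol\psi(\boldsymbol\xi^{(i)})\|_2^2}.
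$$

We have $\mathbb E\boldsymbol z=\int e\boldsymbol\psi\,d\rho=0$, and independence gives $\mathbb E\|\boldsymbol z\|_2^2\le\|e\|^2/\tau$. By Markov's inequality, $\|\boldsymbol z\|_2\le\epsilon\|e\|/2$ except with probability $\delta/2$. ∎

Let $G(y)=(1+y)\log(1+y)-y\log y$. This is an increasing bijection of $[0,\infty)$ with $G''(y)=-1/(y(1+y))$.

**Lemma 2.** *Let $b\ge1$ be an integer and let $y\ge0$.*

*(i) At most $e^{bG(y)}$ vectors $z\in\mathbb N_0^b$ satisfy $z_1+\dots+z_b\le by$.*

*(ii) At least $(b+1)^{-4}e^{bG(y)}$ of them satisfy $z_1+\dots+z_i\le iy$ for every $i$.*

*Proof.* For integers $a\ge0$ we have the standard bounds [18, Ch. 10, Lemma 7]

$$
(8b)^{-1/2}e^{bG(a/b)}\le\binom{a+b}{b}\le e^{bG(a/b)}.
$$

With $a=\lfloor by\rfloor$, the count in (i) is $\binom{a+b}b$, which proves (i). This count is also at least

$$
\frac1{b+1}\binom{a+1+b}{b}\ge(b+1)^{-3}e^{bG(y)}.
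$$

Rotate a vector from (i) cyclically so that it starts just after an index $i\in\{0,\dots,b-1\}$ maximizing $\sum_{j\le i}(z_j-y)$. The rotated vector satisfies (ii), and arises from at most $b$ vectors. ∎

### 4.2. Counting Partitions by Their Subpartitions

For an integer partition $\lambda$, let $s(\lambda)$ be the number of partitions whose Young diagram lies inside that of $\lambda$, including the empty one.

**Lemma 3.** *For $k\ge0$ and $0<t\le1$,*

$$
\sum_{\lambda\text{ with at most }k\text{ parts}}s(\lambda)^{-1-3t}\le\exp(2tk+C/t).
$$

*Proof.* List the parts in increasing order, padded with zeros, as the partial sums of a vector $z\in\mathbb N_0^k$. Then $s(\lambda)$ counts the $z'\in\mathbb N_0^k$ whose partial sums are at most those of $z$. We sort the vectors $z$ into types, and show that each has almost as many subpartitions as its type has members.

*Step 1: Cells of slopes.* Let level $1$ be $[0,2)$, and let level $l\ge2$ be $[2^{l-1},2^l)$. On each level $G$ varies by at most $2$. Divide level $l$ into $\kappa_l=\lceil2/\sqrt{tl}\rceil$ cells $[\alpha,\beta)$ having equal values of $\sqrt\beta-\sqrt\alpha$. By the integral form of the linear interpolation error, $G$ exceeds its chord on such a cell by at most

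$$
\int_\alpha^\beta\frac{(y-\alpha)(\beta-y)}{\beta-\alpha}\,\frac{dy}{y(1+y)}
\le\frac{(\beta-\alpha)^2}{2\beta(1+\alpha)}
\le\frac{2(\sqrt\beta-\sqrt\alpha)^2}{1+\alpha}\le\frac4{\kappa_l^2}\le tl. \tag{7}
$$

Here we used $(y-\alpha)/y\le(\beta-\alpha)/\beta$ and $1+\alpha\ge2^{l-1}$. Write $l_J$ for the level of a cell $J$.

*Step 2: Types.* Let $0\le y_1\le\dots\le y_k$ be the increments of the greatest convex minorant of $i\mapsto z_1+\dots+z_i$ on $\{0,\dots,k\}$. The indices with $y_i\in J$ form an interval $I_J$, whose length we denote by $b_J$. The minorant touches the partial sums at $0$, at $k$, and wherever its slope changes. Therefore, if $b_J\ge1$,

$$
\sum_{i\in I_J}z_i=\sum_{i\in I_J}y_i=:b_J\bar y_J,\qquad \bar y_J\in J.
$$

Put $h_J=\lceil b_JG(\bar y_J)\rceil$, and $h_J=0$ if $b_J=0$. The *type* of $z$ is the family $(b_J,h_J)_J$. Given $b_J$, there are at most $2b_J+1\le(b_J+1)^2$ values of $h_J$. A type determines the intervals $I_J$ and bounds $\bar y_J$ by $G^{-1}(h_J/b_J)$. By Lemma 2(i), it has at most $\prod_Je^{h_J}$ members.

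*Step 3: Lower bounds on $s(\lambda)$.* On a non-empty $I_J$ with $J=[\alpha,\beta)$, replace $(y_i)$ by

$$
(y_i')=(\alpha,\dots,\alpha,\gamma,\beta,\dots,\beta),\qquad\gamma\in[\alpha,\beta],
$$

chosen to have the same sum. No partial sum increases. Since $G$ lies above its chord, (7) gives

$$
\sum_{i\in I_J}G(y_i')\ge b_J\big(G(\bar y_J)-tl_J\big)\ge h_J-1-tl_Jb_J .
$$

Apply Lemma 2(ii) to each of the at most three constant runs in each $I_J$, and concatenate. The resulting vectors have partial sums at most those of $y'$, hence at most those of $z$. Using $e\le(b_J+1)^2$ for $b_J\ge1$, we obtain

$$
s(\lambda)\ge\prod_J(b_J+1)^{-14}e^{h_J-tl_Jb_J}. \tag{8}
$$

Every $z'$ with $z_i'\le\lfloor y_i\rfloor$ for all $i$ is also counted by $s(\lambda)$. Thus $s(\lambda)\ge\prod_J2^{(l_J-1)b_J}$. As $3\log2>2$ and $\sum_Jb_J=k$, it follows that

$$
s(\lambda)^{-3t}\le e^{2tk}\prod_Je^{-2tl_Jb_J}. \tag{9}
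$$

*Step 4: Summation.* Step 2, (8) and (9) give

$$
\sum_\lambda s(\lambda)^{-1-3t}\le e^{2tk}\prod_J\sum_{b\ge0}(b+1)^{16}e^{-tl_Jb}
\le e^{2tk}\prod_J(1-e^{-tl_J})^{-2^{16}}.
$$

The last step uses $(b+1)^{16}\le\binom{b+2^{16}-1}{b}$, which holds because each point of $\{0,\dots,b\}^{16}$ is a sum of $b$ points of $\{0,1\}^{16}$. Finally, comparison with the integral of a decreasing function yields

$$
\sum_{l\ge1}\kappa_l\log\frac1{1-e^{-tl}}\le\frac1t\int_0^\infty\Big(1+\frac2{\sqrt x}\Big)\log\frac1{1-e^{-x}}\,dx\le\frac Ct.\qquad ∎
$$

**Theorem 1.** *For $0<t\le1$, the sum over all partitions satisfies $\sum_\lambda s(\lambda)^{-1-t}\le e^{C/t}$. Consequently, for $X>0$,*

$$
\#\Big\{(\lambda^1,\dots,\lambda^r):\ \prod_i s(\lambda^i)\le X\Big\}\le X^{1+t}e^{Cr/t}. \tag{10}
$$

*Proof.* A partition $\lambda$ is determined by the side $k$ of its Durfee square, the diagram $\alpha$ to the right of the square, and the transpose $\beta$ of the diagram below it. Both $\alpha$ and $\beta$ have at most $k$ parts. Moreover, $s(\lambda)\ge s(\alpha)s(\beta)$ and $s(\lambda)\ge\binom{2k}k\ge2^k$. By Lemma 3,

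$$
\sum_\lambda s(\lambda)^{-1-10t}\le e^{C/t}\sum_{k\ge0}2^{-7tk}e^{4tk}.
$$

Since $7\log2>4$, the last sum is at most $C/t$. Replacing $t$ by $t/10$ proves the first claim. For (10), bound the indicator of $\prod_is(\lambda^i)\le X$ by $(X/\prod_is(\lambda^i))^{1+t}$ and sum. ∎

### 4.3. Dimension Independent Recovery

**Theorem 2.** *For every $d$, every ranking with $g$ groups, and $n\ge16$,*

$$
|\mathcal U_n|\le n\exp\big(C(\sqrt{gL}+g)\big). \tag{11}
$$

*If $g\log L\le L$, then also*

$$
|\mathcal V_n|\le n\exp\big(C(g\log L)^{1/3}L^{2/3}\big). \tag{12}
$$

*Proof of (11).* Encode the restriction of $\nu$ to a group $j_1\prec j_2\prec\cdots$ by the partition having $\nu_{j_a}$ parts equal to $a$. Removing a cell from a part of size $a$ is a transfer if $a\ge2$, and a lowering if $a=1$. Hence the $g$ partitions encoding $\nu$ satisfy $\prod_is(\lambda^i)\le|\langle\nu\rangle|$. Apply (10) with $X=n$, $r=g$ and $t=\min\{1,\sqrt{g/L}\}$. ∎

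*Proof of (12).* Fix $0<t\le1$ and $\nu\in\mathcal V_n$.

We first enlarge $\langle\nu\rangle^\circ$. Let $\chi(v)$ be the least integer $w\ge0$ with $(w+1)^{1+t}\ge v+1$. Applying $\chi$ entrywise, put

$$
\Lambda=\{\mu:\chi(\mu)\in\langle\nu\rangle^\circ\}.
$$

Since $\chi$ is non-decreasing, $\Lambda$ respects the ranking. The cubes $\mu+[0,1)^d$, $\mu\in\Lambda$, lie in the image of $\langle\nu\rangle^\circ+[0,1)^d$ under the entrywise map $x\mapsto\max(x,x^{1+t})$. By (3), the Jacobian of this map on that set is at most $(1+t)^{\log_2n}n^t\le n^{3t}$. Therefore $|\Lambda|\le n^{1+3t}$.

Next we record the entries coarsely. Give the value $0$ the letter $0$. Give $v\ge1$ the letter $a$ for which

$$
(1+t)^{a-1}\le\log_2(v+1)<(1+t)^a .
$$

The letters of $\nu$ are at most $m$, where $m\le Ct^{-1}\log L$ depends only on $n$ and $t$. If $\mu$ has the same word of letters as $\nu$, then $\chi(\mu)\le\nu$, so $\mu\in\Lambda$. Because $\Lambda$ is closed under exchanges, it also contains every index whose word is obtained from that of $\nu$ by exchanges.

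Fix the number of occurrences of each letter $1,\dots,m$ in each group. By (3) these $gm$ numbers sum to at most $2L$, so there are at most

$$
e^{2tL}(1-e^{-t})^{-gm}\le e^{2tL+gm/t}
$$

choices. They determine the number $W\ge1$ of indices having any one such word.

Within a group, let $S_a$ be the set of inputs with letter at least $a$, so that $S_0$ is the whole group. Encode $S_a\subseteq S_{a-1}$ by the partition that lists, for each element of $S_a$, the number of elements of $S_{a-1}\setminus S_a$ preceding it. The resulting $gm$ partitions determine the word. Removing a corner cell from one of them exchanges a letter $a-1$ with the next letter in $S_{a-1}$, which is larger. This leaves the other partitions unchanged. Consequently

$$
W\prod s(\lambda)\le|\Lambda|\le n^{1+3t},
$$

where the product is over the $gm$ partitions.

By (10), the number of $\nu\in\mathcal V_n$ with the fixed letter counts is at most

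$$
W(n^{1+3t}/W)^{1+t}e^{Cgm/t}\le n^{1+7t}e^{Cgm/t}.
$$

Thus $\log(|\mathcal V_n|/n)\le9tL+Cgt^{-2}\log L$. Take $t=(g\log L/L)^{1/3}$. ∎

**Corollary 1 (Near-Best Recovery and Basis Identification).** *Let $n\ge16$ and $g\le L$. For every $d$, every $\rho$ as in Section 1, and every square-integrable $u$, Algorithm 1 uses at most*

$$
\epsilon^{-2}\delta^{-1}\,n\exp(C\sqrt{gL})
$$

*evaluations. With probability at least $1-\delta$, for either contraction of Section 2.3,*

$$
\|u-\hat u\|\le(1+\epsilon)\sigma_n(u),\qquad\|u-P_{\hat{\mathcal B}}\hat u\|\le(1+2\epsilon)\sigma_n(u).
$$

*If $g\log L\le L$ and $\mathcal V_n$ is used, the same holds with the exponent of (12) and with admissible bases replaced by all sets of size at most $n$ that respect the ranking.*

*Proof.* The sample count follows from (4) and Theorem 2. Let $u^\star$ attain $\sigma_n(u)$, and put $v=P_{\mathcal U_n}u$. Since $u^\star$ lies in the span of $\mathcal U_n$,

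$$
\|u-v\|^2+\|v-u^\star\|^2=\sigma_n(u)^2.
$$

Lemma 1 gives $\|\hat u-v\|\le\epsilon\sigma_n(u)$, and the first bound follows. Either contraction satisfies $\|\hat u-P_{\hat{\mathcal B}}\hat u\|\le\|\hat u-u^\star\|$, so

$$
\|v-P_{\hat{\mathcal B}}\hat u\|\le\|v-u^\star\|+2\epsilon\sigma_n(u).
$$

Adding the orthogonal component $u-v$ gives the second bound. The argument for $\mathcal V_n$ is identical. ∎

### 4.4. The Sample Cost for Gaussian Inputs

**Theorem 3.** *Let the inputs be standard Gaussian and let $K\ge1$. There are $c_K>0$ and $n_K$ such that the following holds. If $n\ge n_K$, $g\le e^{\sqrt n}$, and every group has at least $\sqrt{L/g}$ inputs, then, with $\Phi$ as in (2),*

$$
N_K(n)\ge n\,e^{c_K\Phi}.
$$

*If $K\ge10$, then also $N_K(n)\le n\,e^{C\Phi}$.*

**Remark.** The condition on group sizes is automatic for $g\ge L$, so the theorem covers unranked inputs in dimensions $L\le d\le e^{\sqrt n}$. The lower bound uses only bounded functions. Combined with Lemma 1, it shows that (11) is sharp for $g\le L$, up to the constant in the exponent.

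For $g>L$ we write $q=\log(16g/L)$, so that $\Phi=Lq/\log q$. For large $n$ we have $e<q\le n$, and hence $\Phi\ge\max(L,q)$.

#### 4.4.1. Upper Bound

For $g\le L$ this is Corollary 1, so let $g>L$. We sample the large entries of each index by importance sampling, and control the small entries by a moment bound.

Write $\nu\in\mathcal U_n$ as $\nu^++\nu^-$, where $\nu^+$ keeps the entries larger than $q$. By (3), $\nu^+$ has at most $k=L/\log q$ non-zero entries. Since $v/\log(1+v)$ is increasing, (3) also gives $\sum_j\nu_j^-\le\Phi$.

Let $\mathcal H=\{\nu^+:\nu\in\mathcal U_n\}\subseteq\mathcal U_n$. There are at most $(eg/k)^k\le e^{2\Phi}$ sets of at most $k$ groups. By (11), each supports at most $n^C$ elements of $\mathcal U_n$. Hence $|\mathcal H|\le e^{C\Phi}$.

Define the probability density $h=|\mathcal H|^{-1}\sum_{\mu\in\mathcal H}\psi_\mu^2$, which is positive because $0\in\mathcal H$. Gaussian hypercontractivity [19] states that $\int f^4d\rho\le9^m\|f\|^4$ for polynomials $f$ of degree $m$. Since $\nu^+$ and $\nu^-$ involve disjoint inputs,

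$$
\int\frac{\psi_\nu^4}{h}\,d\rho\le|\mathcal H|\int\psi_{\nu^+}^2\psi_{\nu^-}^4\,d\rho\le|\mathcal H|\,9^{\Phi}=:\Gamma,\qquad\nu\in\mathcal U_n. \tag{13}
$$

Draw an odd number $T$ of batches, each consisting of $b=\lceil200n^2\Gamma\rceil$ independent points from $h\,d\rho$. Let $\|f\|_i^2$ be the average of $f^2/h$ over batch $i$. Return a minimizer $\hat u$ of $\operatorname{median}_i\|u-v\|_i$ over all $v$ in the spans of admissible bases.

Let $u^\star\in\operatorname{span}\mathcal B^\star$ attain $\sigma=\sigma_n(u)$. Call batch $i$ *good* for an admissible $\mathcal B$ if

$$
\|u-u^\star\|_i^2\le10\sigma^2,\qquad \|f\|^2\le2\|f\|_i^2\ \text{ for all }f\in\operatorname{span}(\mathcal B\cup\mathcal B^\star).
$$

By (13) and the Cauchy–Schwarz inequality, the Gram matrix of a batch on $\mathcal B\cup\mathcal B^\star$ has expected squared Frobenius distance at most $4n^2\Gamma/b\le1/50$ from $\boldsymbol I$. By Markov's inequality, each condition therefore fails with probability at most $1/10$. By Hoeffding's inequality, a majority of the batches are good for $\mathcal B$, except with probability $e^{-0.18T}$.

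There are at most $|\mathcal U_n|^n$ admissible bases. By (11), some $T\le Cng$ makes this true for all of them with probability at least $2/3$. On that event the median at $u^\star$ is at most $\sqrt{10}\,\sigma$, and so is the median at $\hat u$. Some batch with $\|u-\hat u\|_i\le\sqrt{10}\,\sigma$ is then good for the basis of $\hat u$. Hence $\|\hat u-u^\star\|\le2\sqrt{20}\,\sigma$, and $\|u-\hat u\|\le10\sigma$. Since $g\le Le^q$, the number of evaluations is $Tb\le e^{C\Phi}$. ∎

#### 4.4.2. Lower Bound

**Lemma 4.** *Suppose that $u_1,\dots,u_M$ satisfy $K\sigma_n(u_i)<\|u_i\|$, and that at most $R$ of them are non-zero at any point. Then $N_K(n)\ge M/(3R)$.*

*Proof.* Run an algorithm satisfying (1) on the functions $0$, $u_i$ and $-u_i$ with the same random seed. If the first run never samples where $u_i\ne0$, the three outputs coincide. No output is at distance less than $\|u_i\|$ from both $u_i$ and $-u_i$, so one of these two runs fails. Thus the run on $0$ samples $\{u_i\ne0\}$ with probability at least $1/3$. Summing over $i$ gives $M/3\le NR$. ∎

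For each integer $l\ge0$, cut $(2^l,2^{l+1})$ into $4^l$ open intervals of length $2^{-l}$, said to have *scale* $l$. All these intervals are disjoint. For such an interval $J$, let $\varphi_J$ be the half sine wave supported on $J$ with $\int\varphi_J^2\,dx=1$. Put $f_J=\varphi_J/\sqrt\omega$, where $\omega$ is the standard normal density. Set $A=100K^2$ and $Q=e(A+1)$.

**Lemma 5.** *Let $S$ be a set of $k$ inputs, let $J_j$ have scale $l_j$ for $j\in S$, and put $f=\prod_{j\in S}f_{J_j}(\xi_j)$. Set $p_j=Ak4^{l_j}$ on $S$ and $p_j=1/2$ elsewhere. Then $\|f\|=1$,*

$$
\|f-P_{\mathcal B_{\boldsymbol p}}f\|\le0.34/K,\qquad|\mathcal B_{\boldsymbol p}|\le Q^k4^{\sum_jl_j}.
$$

*Proof.* For $J$ of scale $l$, the Hermite coefficients of $f_J$ satisfy

$$
\sum_mm\langle f_J,\psi_m\rangle^2=\int(f_J')^2\omega\,dx=\int\Big((\varphi_J')^2+\frac{x^2}4\varphi_J^2\Big)dx-\frac12\le11\cdot4^l.
$$

The squared coefficients of $f$ form a probability distribution on indices supported in $S$. Under it, $\sum_j\nu_j/p_j$ has mean at most $11/A$, and Markov's inequality gives the error bound. The unit cubes at the points of $\mathcal B_{\boldsymbol p}$ lie in the simplex $\{x\in[0,\infty)^S:\sum_j4^{-l_j}x_j\le(A+1)k\}$, whose volume is at most $Q^k4^{\sum l_j}$. ∎

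*First construction: unknown orders.* Put

$$
\theta=\frac1{3eQ},\qquad g'=\min(g,\lfloor\theta L\rfloor),\qquad m=\big\lfloor\sqrt{\theta L/g'}\big\rfloor,\qquad k=g'm.
$$

For large $n$ we have $m\ge1$ and

$$
km\le\theta L,\qquad k\ge\tfrac\theta3\sqrt{\min(g,L)\,L}.
$$

Either $m=1$ or $m\le\sqrt{L/g}$. We may therefore let $S$ consist of the first $m$ inputs of each of $g'$ groups.

Let $\ell$ be the largest integer with $Q^k4^\ell\le n$. As $k\log Q\le L/3$, we have $L/3\le\ell\le L$ for large $n$. Consider the scale vectors $(l_j)_{j\in S}$ that sum to $\ell$ and are non-increasing along each group. Their number is at least

$$
\binom{\ell+k-1}{k-1}(m!)^{-g'}\ge\frac1{2L}\Big(\frac{\ell}{km}\Big)^k\ge\frac{(eQ)^k}{2L}.
$$

For each such vector the basis of Lemma 5 is admissible, and there are $4^\ell\ge n/(4Q^k)$ choices of intervals. No two of the resulting functions are non-zero at the same point. Lemma 4 with $R=1$ gives

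$$
N_K(n)\ge\frac{n\,e^k}{24L}\ge n\exp\big(c_K\sqrt{\min(g,L)\,L}\big). \tag{14}
$$

This proves the lower bound for $g\le L$.

*Second construction: unknown active groups.* Let $g>L$. Choose a constant $E\ge e^{64}$, depending only on $K$, with $E\ge8Q(2+\log A+\log E)$. Put $k=\lfloor L/\log(Eq)\rfloor$. For large $n$ we have $Eq\le n$, so $k\ge1$ and $k\ge L/(2\log(Eq))$.

Let $l$ be the least integer with $4^l\ge2\log(Ag/k)$. Since $g/k\le e^q\log(Eq)$,

$$
4^l\le8q(2+\log A+\log E),\qquad\text{and hence}\qquad(Q4^l)^k\le(Eq)^k\le n.
$$

Fix an interval $J$ of scale $l$, and let $F$ consist of the first input of every group. For each $k$-element set $S\subseteq F$ put $f_S=\prod_{j\in S}f_J(\xi_j)$. The basis that Lemma 5 assigns to $f_S$ is admissible.

Let $u_S$ equal $f_S$ where at most $k$ inputs of $F\setminus S$ exceed $2^l$, and let $u_S=0$ elsewhere. The excluded event is independent of the inputs in $S$. By Markov's inequality, its probability is at most $ge^{-4^l/2}/k\le1/A$. Thus $\|u_S-f_S\|\le0.1/K$, and

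$$
K\sigma_n(u_S)\le0.44<0.9\le\|u_S\|.
$$

If $u_S(\boldsymbol\xi)\ne0$, then at most $2k$ inputs of $F$ exceed $2^l$, and they include $S$. Lemma 4 therefore applies with $R=4^k$, and gives

$$
N_K(n)\ge\frac13\Big(\frac g{4k}\Big)^k\ge\frac13e^{qk}\ge\frac13e^{c'\Phi},\qquad c'=\frac1{2(1+\log E)}.
$$

If $c'\Phi\ge4L$, this is at least $ne^{c'\Phi/2}$. Otherwise $L>c'\Phi/4$, and (14) gives the required bound. This completes the proof of Theorem 3. ∎

## 5. Conclusions

When the inputs form a fixed number of ranked groups, a near-best anisotropic order basis of size $n$ can be identified and fitted from $n^{1+o(1)}$ evaluations. This holds in any dimension and requires no smoothness or coupling assumption. For Gaussian inputs the overhead is optimal up to the constant in its exponent, and without a ranking the cost in high dimension is superpolynomial.

The constants here are not optimized, and we make no claim about performance at practical sample sizes or about convergence of the greedy iteration in [1]. The lower bound is specific to Gaussian inputs, and nonlinear methods may do better for other distributions. For general downward closed sets respecting a single ranking, the power of $\log n$ in the exponent of the overhead lies between $1/2$ and $2/3$, and we have not determined it.
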